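\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pre}{p^{\mathrm{pre}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Steerability:\\ Model Size in Inference-Time Multi-Preference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning aligns a diffusion model with one reward at one KL weight. Inference-time multi-preference alignment asks for a single \emph{steerable} model that serves every linear combination of $m$ rewards and a whole range of KL weights. Current methods blend a few checkpoints or condition a network on the preference, in the hope that all preferences cost little more than one. We study this hope for arbitrary architectures and training procedures: if each preference can be served with $s$ trained bits, how many bits does a steerable model need? Let the rewards lie in $[0,1]$, let the KL weight be at least $1/B$, and allow $Q$ black-box samples or reward calls per output, with $\log Q$ between a large constant and a small multiple of $B$. Suppose that $s$ is large enough and that the individual models have total variation error at most $1/Q$. For error $1/4$, the worst-case answer is $\Theta(s(B/\log Q)^{m/2})$ when $m$ is fixed, and $s\cdot m^{\Theta(B^2/\log Q)}$ when $m\ge B^3$. For every $m$, we determine the logarithm of the overhead up to a constant factor. A library of ordinary fine-tuned models attains these bounds. The bound for fixed $m$ persists when the base model is a known Gaussian, only the rewards are black boxes, and the individual models are explicit diffusion models. Finally, when the base model and rewards are polynomial-size circuits and $m,B$ are polynomial, small individual models always yield a small steerable model if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.
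\end{abstract}

\section{Introduction}

The standard way to align a diffusion model is to maximize a reward under a Kullback--Leibler (KL) penalty to the pre-trained model (Fan et al., 2023). The result serves one trade-off. Cheng et al.\ (2025) asked for a fine-tuning procedure after which the user can choose any linear combination of $m$ basis rewards, and the KL weight, at inference time. Their Diffusion Blend algorithms store one fine-tuned model per reward and average the backward drifts. In experiments, they come close to an oracle that fine-tunes a separate model for each preference.

Drift averaging is an approximation, and many other designs exist, including jointly trained adapters and networks that take the preference as an input. All of them aim to match the oracle without paying for its storage. Showing that one blending rule fails, or that many checkpoints are needed, does not decide whether this is possible. One network can represent many distributions, and joint training might compress them.

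We therefore study the \textbf{price of steerability}: the ratio between the size of a model that serves all preferences and the size of a model that serves one. We assume that every preference has a small accurate model, since otherwise the oracle itself is impractical. The question is the following.

\textit{Suppose that each reward combination and each KL weight can be served by a model with $s$ trained bits. How many trained bits are needed to serve all of them, when the architecture, the training procedure and the inference rule are arbitrary?}

Below, rewards lie in $[0,1]$, the smallest KL weight is $1/B$, and $Q$ is the number of queries per output. Our contributions are as follows.

\begin{itemize}
\item We give the \textbf{Anchored Blend} algorithm, which stores models fine-tuned at selected preferences and combines them by rejection sampling. Its cost is governed by a Jensen gap. We bound the number of models needed to make this gap small, for every base model and all bounded rewards.

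\item We prove that, with black-box sample access to the base model, \textbf{no architecture improves on such a library} in the worst case (Theorems~\ref{thm:sum} and~\ref{thm:rate}). For $C\le\log Q\le cB$, large enough $s$, and individual models with error at most $1/Q$, the price of steerability is $\Theta((B/\log Q)^{m/2})$ for fixed $m$. For $m\ge\log Q$, its logarithm has order $\log\binom{m+k}{m}$ with $k=\lceil B^2/\log Q\rceil$.

\item We show that the bound for fixed $m$ holds for a \textbf{fully known Gaussian base model} with black-box rewards. In these instances, each preference is served by a diffusion model with a closed-form drift and $O(B)$ trained bits (Theorem~\ref{thm:gauss}).

\item We also remove the black boxes. For base models and rewards given by polynomial-size circuits, with $m$ and $B$ polynomial, \textbf{steerability always has polynomial price if and only if} $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:np}). If this inclusion fails, there are instances on which every polynomial-size steerable model loses a constant in the alignment objective.
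\end{itemize}

\section{Related Work}

\textit{Blending fine-tuned models:} Parameters, logits and drifts have all been interpolated (Ram\'e et al., 2023; Liu et al., 2024; Shi et al., 2024; Cheng et al., 2025; Hamidieh et al., 2026). Zhang et al.\ (2026) obtain an exact rule for a different, step-level objective. Feynman--Kac correctors reduce the bias of drift averaging with weighted particles (Skreta et al., 2025). Soiffer et al.\ (2026) conjecture that no inference-time method can compose standard diffusion models efficiently in certain settings.

\textit{Preference-conditioned models:} Another approach trains one network, or one set of adapters, across preferences (Wang et al., 2024; Yang et al., 2024; Ishii et al., 2026; Karouzos and Aletras, 2026). Our lower bounds count trained bits, so they cover this approach. We know of no earlier lower bound on the size of such models under the assumption that every preference has a small model.

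\textit{Policy portfolios:} The closest upper bound is that of Kim et al.\ (2026). For fixed $m$ and a fixed KL weight, $\tilde O(\gamma^{-(m-1)})$ policies contain a $\gamma$-optimal policy for every preference. Our anchors are built with two classical tools. One is the approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975), whose square-root saving also appears in adaptive cooling schedules (\v{S}tefankovi\v{c} et al., 2009). The other is Maurey's sampling argument (Pisier, 1981).

\textit{Hardness of steering:} Gupta et al.\ (2024) derive hardness of diffusion posterior sampling from one-way functions, and Moitra et al.\ (2026) prove NP-hardness for a concave quadratic reward. These are the closest results to Theorem~\ref{thm:np}. They do not establish that every tilt in a simplex of preferences has a small model, which is the property that separates the cost of steering from the cost of alignment. The use of $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ to rule out preprocessing follows Bruck and Naor (1990) and Selman and Kautz (1996).

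\textit{Lower bounds with preprocessing:} Our black-box model is that of time--space trade-offs with advice (Yao, 1990). We use the known technique of guessing the advice and then winning many rounds of a game; see Chung et al.\ (2020).

\section{Preliminaries and Problem Formulation}

\textbf{Diffusion model and fine-tuning:} A pre-trained diffusion model samples a law $\pre$ by running a backward SDE $\mathrm dx_t=f^{\mathrm{pre}}(x_t,t)\,\mathrm dt+\sigma(t)\,\mathrm dW_t$. Let $r=(r_1,\dots,r_m)$ be basis rewards with values in $[0,1]$. As in Cheng et al.\ (2025), the user picks a probability vector $w$ and a factor $\lambda\in(0,\bar\lambda]$, and wants the solution of
\begin{equation}\label{eq:obj}
\max_p\ \E_{x\sim p}\ip{w}{r(x)}-\frac{\alpha}{\lambda}\KL(p\,\|\,\pre).
\end{equation}
Put $\theta=\lambda w/\alpha$ and $B=\bar\lambda/\alpha$, and assume $B\ge2$. The \emph{preference} $\theta$ ranges over the simplex $\Theta=\{\theta\in\R^m_{\ge0}:\|\theta\|_1\le B\}$, where $\theta=0$ stands for the pre-trained model. The solution of \eqref{eq:obj} is
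\[
p_\theta(\mathrm dx)=e^{\ip{\theta}{r(x)}-\Lambda(\theta)}\,\pre(\mathrm dx),\qquad \Lambda(\theta)=\log\E_{\pre}e^{\ip{\theta}{r}}.
\]
The function $\Lambda$ is smooth and convex, with $\nabla\Lambda\in[0,1]^m$. A law $\hat p$ falls short of the optimum in \eqref{eq:obj} by $\KL(\hat p\,\|\,p_\theta)/\|\theta\|_1$, which we call its \emph{loss}. The \emph{reward law} $\mu$ is the law of $r(x)$ under $\pre$, and $\mu_\theta$ is its law under $p_\theta$. We write $|\cdot|$ for the Euclidean norm, $\TV$ for total variation, and $c,C$ for positive universal constants that may change between occurrences.

\textbf{Instances and architectures:} An \emph{instance} consists of rewards and a prompt-conditioned pre-trained model. Alignment concerns one fixed prompt, whose output law is $\pre$. A \emph{query} returns either $r(x)$ at a chosen point or an independent sample of the pre-trained model at a chosen prompt.

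An \emph{architecture} $\mathsf A$ is a randomized algorithm that reads a bit string $\omega$ and a preference $\theta$, makes adaptive queries, and outputs a point. Its computation is unrestricted. It is designed for a known class of instances. The string $\omega$ holds the trained parameters and may depend on the instance in any way, so every fine-tuning procedure is allowed.

\textbf{Problem: The Price of Steerability:} A class is \emph{$s$-tunable with accuracy $\zeta$} if some architecture making at most one query satisfies, on every instance of the class,
\[
\forall\theta\in\Theta\quad\exists\omega\in\{0,1\}^s:\qquad \TV(\mathsf A(\omega,\theta),p_\theta)\le\zeta.
\]
It is \emph{$(S,Q,\epsilon)$-steerable} if some architecture making at most $Q$ queries satisfies, on every instance,
\[
\exists\omega\in\{0,1\}^S\quad\forall\theta\in\Theta:\qquad \TV(\mathsf A(\omega,\theta),p_\theta)\le\epsilon.
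\]
The two architectures need not be related. Our problem is:

\textit{What is the least $S^*=S^*(m,B,s,\zeta,Q)$ such that every class that is $s$-tunable with accuracy $\zeta$ is $(S^*,Q,1/4)$-steerable?}

Our upper bounds only run the individual models and evaluate rewards. They therefore apply to fine-tuned diffusion models of any kind, with one run counted as one query.

\section{Anchored Blend Algorithm}\label{sec:alg}

Diffusion Blend stores models at the vertices of a simplex of preferences. We allow any finite set $\cL\subset\Theta$ of \emph{anchors}. Its \emph{Jensen gap} is
\[
J(\cL)=\sup_{\theta\in\Theta}\ \min\Big\{\sum_{u\in\cL}\pi_u\Lambda(u)-\Lambda(\theta)\ :\ \pi\text{ a probability vector},\ \sum_{u\in\cL}\pi_uu=\theta\Big\},
\]
where an empty minimum is $+\infty$.

\textbf{Anchored Blend Algorithm:} At the fine-tuning stage, store for each $u\in\cL$ a model for $p_u$ and an estimate $V_u$ of $\Lambda(u)$. At inference time, find a probability vector $\pi$ that minimizes $\sum_u\pi_uV_u$ subject to $\sum_u\pi_uu=\theta$. Then make up to $n$ trials. In each trial, draw $u\sim\pi$, sample $x$ from model $u$, and output $x$ with probability
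\begin{equation}\label{eq:accept}
\frac{\exp\big(\ip{\theta}{r(x)}-\sum_v\pi_vV_v\big)}{\sum_v\pi_v\exp\big(\ip{v}{r(x)}-V_v\big)}.
\end{equation}
This is a geometric mean divided by an arithmetic mean, so it is at most one. If all trials fail, output the last sample.

\begin{proposition}\label{prop:alg}
Suppose that $J(\cL)\le J$, that $|V_u-\Lambda(u)|\le\kappa$, and that each stored model is within $\zeta$ of $p_u$ in total variation. Then, for every $\theta\in\Theta$, the output is within $2\kappa+\exp(-ne^{-J-2\kappa})+n\zeta$ of $p_\theta$.
\end{proposition}

It remains to place the anchors.

\begin{lemma}\label{lem:anchors}
For every instance and every $1\le J\le B$, there is a set $\cL$ with $J(\cL)\le J$ and
\[
|\cL|\le\min\Big\{(CB/J)^{m/2},\ \binom{m+\lceil B^2/(8J)\rceil}{m}\Big\}.
\]
Each anchor can be described with $Cm\log(mB)$ bits.
\end{lemma}

\begin{remark}
The first bound uses anchors adapted to $\Lambda$. The second uses a uniform grid. Neither depends on the dimension of the images or on smoothness of the rewards.
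\end{remark}

\section{Lower Bounds for Arbitrary Architectures}

We first show that, for each reward law, the best architecture in the worst case is a library. Call $\cL\subset\Theta$ a \emph{$(Q,\epsilon)$-cover} of $\mu$ if, for every $\theta\in\Theta$, some mixture $\nu$ of $(\mu_u)_{u\in\cL}$ satisfies $\|(\mu_\theta-Q\nu)_+\|_1\le\epsilon$. This is the usual criterion for approximate rejection sampling (Block and Polyanskiy, 2023). Let $\cN_\mu(Q,\epsilon)$ be the least size of a cover.

\begin{theorem}\label{thm:sum}
Let $\mu$ have finite support, and let $Q\ge3$, $0<\epsilon\le1/4$ and $\zeta>0$. Consider classes that are $s$-tunable with accuracy $\zeta$ and whose instances all have reward law $\mu$.
\begin{enumerate}
\item[(a)] Every such class is $(s\,\cN_\mu(Q,\epsilon),\,2n,\,2\epsilon+n\zeta)$-steerable, where $n=\lceil2Q\log(1/\epsilon)\rceil$.
\item[(b)] If $2^s\ge2Q\,\cN_\mu(Q,3\epsilon)$, then some such class is $(S,Q,\epsilon)$-steerable only if
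\[
S\ge\big(\cN_\mu(Q,3\epsilon)-1\big)\big(s-\log_2(3Q/\epsilon)\big).
\]
\end{enumerate}
\end{theorem}

Each anchor after the first thus costs almost $s$ bits, however the model is trained. Estimating the largest covering number gives our main result.

\begin{theorem}\label{thm:rate}
Let $L=\log Q$. Suppose that $C\le L\le cB$, $0<\zeta\le1/Q$ and $s\ge C(m\log(mB)+L)$. Then, for every $m\ge1$,
\begin{equation}\label{eq:few}
\Big(\frac{cB}{m+L}\Big)^{m/2}\le\frac{S^*}{s}\le\Big(\frac{CB}{L}\Big)^{m/2}.
\end{equation}
If $m\ge L$, then, with $k=\lceil B^2/L\rceil$,
\begin{equation}\label{eq:many}
c\log\binom{m+k}{m}\le\log\frac{S^*}{s}\le C\log\binom{m+k}{m}.
\end{equation}
\end{theorem}

\begin{remark}
The bounds in \eqref{eq:few} agree up to $C^m$ when $m\le L$, and up to a constant when $m$ is fixed. Some restriction $L\le cB$ is necessary, because rejection sampling from $\pre$ needs no trained bits and $O(e^B)$ queries. The case $m=1$ is KL control alone, whose price is $\Theta(\sqrt{B/\log Q})$.

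If only $w$ varies, so that $\|\theta\|_1=B$, the theorem holds with $m-1$ in place of $m$. For the lower bound, set $r_m=0$. For the upper bound, absorb $e^{Br_m}$ into the base law and use the rewards $(1+r_i-r_m)/2$, with $2B$ in place of $B$.
\end{remark}

\begin{remark}
Counting models can greatly understate storage. Expand $e^{\ip{\theta}{r}}$ in monomials of $r$ and truncate at degree $\lceil4B\rceil$. The coefficients are nonnegative, and a Poisson tail bound makes the relative error at most $e^{-B}$. Hence every $p_\theta$ is close to a mixture of $(m+1)^{O(B)}$ fixed laws. Yet for constant $Q$ and $m\ge B^3$, \eqref{eq:many} requires $s\cdot m^{\Omega(B^2)}$ bits. So these laws need not have small models, even though every $p_\theta$ does.
\end{remark}

\subsection{A known Gaussian base model}

The hard classes above give only sample access to the base model, and each preference is served by a secret prompt. In the next result the base model is known completely, including all its drifts, and the individual models make no queries.

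\begin{theorem}\label{thm:gauss}
Let $0<\zeta<1$, put $M=m+\log(1/\zeta)$, and suppose that $B\ge CM$. There is a class with $\pre=N(0,I_d)$, $d\le2B$, and rewards that depend only on the signs of the coordinates, with the following properties for some $s=\Theta(B)$.
\begin{enumerate}
\item[(a)] Every $p_\theta$ is within $\zeta$ of a law whose backward drift has a closed form of size $\mathrm{poly}(d)$, determined by $\theta$ and $s$ trained bits.
\item[(b)] Suppose that an architecture makes at most $e^{cB}$ reward queries and has fewer than $s\,(cB/M)^{m/2}$ trained bits. Then on some instance, every parameter string has a preference with total variation error above $1/4$ and loss at least $cM/B$.
\end{enumerate}
\end{theorem}

For fixed $m$ and $\zeta=1/Q$, this matches the upper bound in \eqref{eq:few}.

\subsection{Rewards given by small circuits}

A black box may have a very long description, while practical rewards are networks of moderate size. Call a sequence of instances, indexed by $n$, \emph{explicit} if $m,B\le\mathrm{poly}(n)$ and if both $r$ and a sampler for $\pre$ are Boolean circuits of size $\mathrm{poly}(n)$. Preferences are given to $n$ binary places. Call the sequence \emph{individually realizable} if, for one polynomial size bound and all large $n$, every $p_\theta$ is within $2^{-n}$ of a sampling circuit of that size.

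\begin{theorem}\label{thm:np}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every explicit, individually realizable sequence has polynomial-size randomized circuits that, given any $\theta$, sample $p_\theta$ within total variation $1/4$.
\item[(b)] $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
If (b) fails, there is a counterexample whose base law is uniform on bit strings, equivalently the signs of a standard Gaussian. In Gaussian form, each $p_\theta$ is within $2^{-n}$ of a law with a closed-form drift of polynomial size. Yet every polynomial-size steerable model has loss at least $c$ at some preference, for infinitely many $n$.
\end{theorem}

\begin{remark}
The counterexample has $m=n^2$ and $B=\Theta(m)$. Some growth of $m$ is needed, since for fixed $m$ Anchored Blend has polynomial size.
\end{remark}

\section{Conclusions}

Small models for the individual preferences do not imply a small steerable model. With black-box access, a library of ordinary fine-tuned models is optimal in the worst case among all architectures, to the precision of Theorem~\ref{thm:rate}. For explicit rewards, a general polynomial-size solution would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. A general guarantee for compact methods such as Diffusion Blend must therefore use more about the rewards than the success of individual fine-tuning.

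These are worst-case results about size, and we do not bound training cost. For $m>\log Q$ the constant in the exponent remains open. The lower bound \eqref{eq:many} is proved only for sample access to the base model.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. FOCS, 1994.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. Siberian Math.\ J., 1975.

J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. IEEE Trans.\ Inf.\ Theory, 1990.

M. Cheng, F. Doudi, D. Kalathil, M. Ghavamzadeh, and P. R. Kumar. Diffusion Blend: Inference-time multi-preference alignment for diffusion models. arXiv:2505.18547, 2025.

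K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J.\ Approx.\ Theory, 1974.

Y. Fan et al. DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. NeurIPS, 2023.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

K. Hamidieh, G. Daras, and A. Torralba. PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226, 2026.

M. Ishii, A. Hayakawa, T. Shibuya, and Y. Mitsufuji. DIAL: Diffusion post-training for inference-time adjustable alignment by reward importance and strength. arXiv:2612.01075, 2026.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theor.\ Comput.\ Sci., 1986.

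C. Karouzos and N. Aletras. Steerable multi-objective group-relative preference optimization with jointly trained low-rank adapters. arXiv:2611.09634, 2026.

C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

T. Liu et al. Decoding-time realignment of language models. ICML, 2024.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math.\ J., 1962.

A. Moitra, A. Risteski, and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1981.

A. Ram\'e et al. Rewarded soups. NeurIPS, 2023.

B. Selman and H. Kautz. Knowledge compilation and theory approximation. J.\ ACM, 1996.

R. Shi et al. Decoding-time language model alignment with multiple objectives. NeurIPS, 2024.

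M. Skreta et al. Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

D. Soiffer, C. Squires, Y. Guan, J. Hartford, and P. Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. J.\ ACM, 2009.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. Theor.\ Comput.\ Sci., 1986.

K. Wang et al. Conditional language policy: A general framework for steerable multi-objective finetuning. Findings of EMNLP, 2024.

R. Yang et al. Rewards-in-context. ICML, 2024.

A. C. Yao. Coherent functions and program checkers. STOC, 1990.

Q. Zhang, D. Wang, and S. Zou. Step-level denoising-time diffusion alignment with multiple objectives. arXiv:2604.14379, 2026.
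\par}

\appendix
\section{Technical Proofs}

We use one rounding fact twice. Round the barycentric coordinates of a point of $\Theta$ up or down to multiples of $1/\lceil2mB\rceil$, preserving their sum. The result lies in every face that contains the original point, is within $\ell_1$ distance $1/2$ of it, and belongs to a grid of at most $(2mB+2)^m$ points.

\subsection{Proof of Proposition~\ref{prop:alg}}

\begin{proof}
First assume that the stored models are exact. Relative to $\pre$, the proposal has density $\sum_u\pi_ue^{\ip{u}{r}-\Lambda(u)}$. This is within a factor $e^{\pm\kappa}$ of the denominator in \eqref{eq:accept}. The measure of accepted samples in one trial is therefore pointwise within $e^{\pm\kappa}$ of
\[
\exp\Big(\Lambda(\theta)-\sum_u\pi_uV_u\Big)\,p_\theta.
\]
By the choice of $\pi$, we have $\sum_u\pi_uV_u\le\Lambda(\theta)+J+\kappa$. So a trial succeeds with probability at least $e^{-J-2\kappa}$. Given success, the output law is at least $e^{-2\kappa}p_\theta$, and hence within $2\kappa$ of $p_\theta$. Replacing the exact models by the stored ones changes the law of the $n$ trials by at most $n\zeta$.
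\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchors}}

\begin{proof}
\emph{Uniform anchors.} Let $j=\lceil B^2/(8J)\rceil$, and let $\cL$ consist of the $\binom{m+j}{m}$ averages of $j$ vertices of $\Theta$. Given $\theta$, let $u$ be the average of $j$ independent random vertices with mean $\theta$. For $y\in[0,1]^m$, Hoeffding's lemma gives $\E e^{\ip{u}{y}}\le e^{\ip{\theta}{y}+B^2/(8j)}$. Integrating over $y\sim\mu$ and using Jensen's inequality,
\[
\E\Lambda(u)\le\log\E e^{\Lambda(u)}\le\Lambda(\theta)+J.
\]

\emph{Adapted anchors.} Let $D(u,\theta)=\Lambda(u)-\Lambda(\theta)-\ip{\nabla\Lambda(\theta)}{u-\theta}\ge0$. We use a rescaled form of the parametrization of Minty (1962),
\[
z(\theta)=\sqrt{m/B}\;\theta+\sqrt{B/m}\;\nabla\Lambda(\theta).
\]
It satisfies $\|z(\theta)\|_1\le2\sqrt{mB}$ and
\[
|z(u)-z(\theta)|^2\ge4\ip{u-\theta}{\nabla\Lambda(u)-\nabla\Lambda(\theta)}\ge4D(u,\theta).
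\]
In each nonempty face $F$ of $\Theta$, including $\Theta$ itself, choose a maximal set whose images under $z$ are $\sqrt J$-separated. The open Euclidean balls of radius $\sqrt J/2$ around these images are disjoint, and each has volume at least $(J/m)^{m/2}$. They lie in an $\ell_1$ ball of radius $R=\sqrt m\,(2\sqrt B+\sqrt J/2)$, whose volume is at most $(2eR/m)^m$. The chosen set therefore has at most $(e(1+4\sqrt{B/J}))^m$ points.

Round these points, and let $\cL$ be their union over the fewer than $2^{m+1}$ faces. Then $|\cL|\le(CB/J)^{m/2}$. The function $D(\cdot,\theta)$ is $1$-Lipschitz in $\ell_1$. So every $\theta\in F$ has an anchor $u\in F$ with $D(u,\theta)\le J/4+1/2\le J$.

Now fix $h\in\R^m$. Let $\theta_h$ maximize $\ip{h}{\theta}-\Lambda(\theta)$ over $\Theta$, and let $F$ be the face that has $\theta_h$ in its relative interior. Then $h-\nabla\Lambda(\theta_h)$ is orthogonal to $F-F$. For the anchor $u\in F$ associated with $\theta_h$, and every $\theta\in\Theta$,
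\[
\ip{h}{u}-\Lambda(u)=\ip{h}{\theta_h}-\Lambda(\theta_h)-D(u,\theta_h)\ge\ip{h}{\theta}-\Lambda(\theta)-J.
\]
Hence $\sup_h\{\ip{h}{\theta}-\max_{u\in\cL}(\ip{h}{u}-\Lambda(u))\}\le\Lambda(\theta)+J$. By linear programming duality, this supremum is the minimum of $\sum_u\pi_u\Lambda(u)$ over probability vectors with mean $\theta$.

In both constructions, the barycentric coordinates of the anchors have denominators at most $\mathrm{poly}(mB)$. This gives the bound on their description.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

\begin{proof}
(a) Fix a smallest cover. It depends only on $\mu$, so it can be built into the architecture. Store the $s$-bit string of each anchor. Given $\theta$, sample from the mixture of stored models corresponding to $\nu$, and accept with probability $\min\{1,\mu_\theta(y)/(Q\nu(y))\}$, where $y=r(x)$. With exact models, the accepted measure is at most $p_\theta/Q$ and has mass at least $(1-\epsilon)/Q$. Its normalization is within $\epsilon$ of $p_\theta$, and all $n$ trials fail with probability at most $\epsilon$. Model errors add $n\zeta$.

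(b) \emph{The class.} Let $N=\cN_\mu(Q,3\epsilon)-1$ and $K=\lceil(N+1)(Q+1)/\epsilon\rceil$. Let $\mathcal Y$ be the support of $\mu$, and let $\Theta_0$ be a finite $\zeta/2$-net of $\Theta$ in $\ell_1$. An instance is specified by \emph{passwords} $a_u\in\{0,1\}^s$ for $u\in\Theta_0$, and \emph{tags} $H(i,y)\in\{0,1\}^s$ for $i\in[K]$ and $y\in\mathcal Y$.

On the prompt $(u,a_u)$, the pre-trained model draws $i$ uniformly, draws $y\sim\mu_u$ independently, and returns $(i,y,H(i,y))$. On every other prompt, including the one being aligned, it does the same with $y\sim\mu$. The reward of a triple is its middle entry. Call a triple \emph{valid} if its tag is correct.

The law $p_\theta$ is that of a valid triple with $i$ uniform and $y\sim\mu_\theta$. Since $\TV(\mu_\theta,\mu_u)\le2\|\theta-u\|_1$, the password of the nearest net point serves $\theta$ with one query. So the class is $s$-tunable with accuracy $\zeta$.

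\emph{A game.} No nonempty set $\cL$ with $|\cL|\le N$ is a $(Q,3\epsilon)$-cover. By the minimax theorem, each such set has a preference $\theta$ and a function $f:\mathcal Y\to[0,1]$ with
\begin{equation}\label{eq:test}
\E_{\mu_\theta}f-Q\max_{u\in\cL}\E_{\mu_u}f>3\epsilon.
\end{equation}
Fix one such pair for each $\cL$.

Given a steering architecture $\mathsf A$ and a string $\omega$, start from $\cL=\{0\}$ and play $N$ rounds. In each round, run $\mathsf A(\omega,\theta)$ with fresh randomness, where $\theta$ is the preference chosen for the current $\cL$. There are two ways to win the round.
\begin{itemize}
\item $\mathsf A$ submits a prompt $(u,a_u)$ with $u\notin\cL$. The round ends at once, and $u$ joins $\cL$.
\item $\mathsf A$ outputs a valid triple whose pair $(i,y)$ has not appeared earlier in the game, in an answer or an output.
\end{itemize}
The game stops at the first lost round. At the start of every round, $|\cL|\le N$.

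\emph{With the correct string, each round is won with probability at least $\epsilon$.} Fix the instance and the earlier rounds, and imagine the current run continued to its end. Let $X=f(y)$ if its output $(i,y,\cdot)$ is valid and $i$ did not appear in an earlier round, and let $X=0$ otherwise. Earlier rounds used at most $\epsilon K$ indices, and the output is within $\epsilon$ of $p_\theta$. Thus $\E X\ge\E_{\mu_\theta}f-2\epsilon$.

Let $Y$ be the sum of $f(y)$ over the samples received in this round before any new password is submitted. Given the past, each of these has $y\sim\mu_u$ for some $u\in\cL$. So $\E Y\le Q\max_{u\in\cL}\E_{\mu_u}f$. If the round is lost and $X>0$, then the output repeats one of these samples. Hence $X\le\mathbf 1\{\text{win}\}+Y$, and \eqref{eq:test} proves the claim.

\emph{With a fixed string, rounds are rarely won.} Fix $\omega$, and draw all passwords and tags uniformly and independently. Given the history, the password of each $u\notin\cL$ is uniform among its untried values. There are at least $2^s-NQ\ge2^{s-1}$ such values. Every unseen tag is also uniform. So each round is won with conditional probability at most $(2Q+1)2^{-s}\le3Q2^{-s}$.

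Every instance has a correct string among the $2^S$ possible ones. Averaging over instances and summing over strings gives
\begin{equation}\label{eq:advice}
\epsilon^N\le2^S\,(3Q2^{-s})^N,
\end{equation}
which is the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

We need reward laws with large covering numbers. The first is a discrete Gaussian.

\begin{lemma}\label{lem:grid}
Let $b\ge\max(4m,16)$ be an integer, and let $g\ge2$ be even with $2mg^2\le B$. For $v\in\{0,\dots,g\}^m$, put $E_\theta(v)=\ip{\theta}{v}/(g\ln2)-|v|^2$. Let $z_\theta$ be a maximizer and $E^*_\theta$ the maximum. Then
\[
\sum_v2^{E_\theta(v)-E^*_\theta}\le4^m,\qquad \sum_{v:\,|v-z_\theta|\ge4\sqrt b}2^{E_\theta(v)-E^*_\theta}\le2^{3m-4b}.
\]
Moreover, $\theta(v)=(2g\ln2)\,v$ lies in $\Theta$, and $z_{\theta(v)}=v$.
\end{lemma}

\begin{proof}
The function $E_\theta$ is a sum of one-dimensional sequences with second difference $-2$. Moving a coordinate by $i$ from its maximizer therefore lowers $E_\theta$ by at least $|i|(|i|-1)\ge(i^2-1)/2$. The first bound follows from $\sum_{i\in\mathbb Z}2^{-|i|(|i|-1)}<4$. The second sum is at most $2^{m/2}\,2^{-4b}\,(\sum_{i\in\mathbb Z}2^{-i^2/4})^m$, and the series is at most $1+\sqrt{4\pi/\ln2}<2^{5/2}$. Finally, $\|\theta(v)\|_1\le2mg^2$ and $E_{\theta(v)}(v')=|v|^2-|v-v'|^2$.
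\end{proof}

By a volume comparison, a ball of radius $8\sqrt b$ contains at most $(Cb/m)^{m/2}$ integer points.

With many rewards, a mixture of distant anchors may imitate a target that no single anchor resembles. The next construction prevents this with two competing components. An anchor of larger norm than the target selects the wrong component. A distant anchor of smaller or similar norm fails one linear test, which is the same for all anchors.

\begin{lemma}\label{lem:phase}
Let $L'=\log(10Q)$, let $j\ge1$ and $n\ge4$ be integers, and put $\beta=\min\{1/2,B/(10j)\}$ and $\rho=\beta\sqrt{j/L'}$. Suppose that either
\[
\text{(i)}\quad jn\le m\ \text{ and }\ \rho>200,\qquad\text{or}\qquad\text{(ii)}\quad 2j\le m\ \text{ and }\ \rho>200n^2.
\]
Then some finitely supported $\mu$ has $\cN_\mu(Q,3/4)\ge(n/4)^{j/2}$.
\end{lemma}

\begin{proof}
For $\tau\in(-1,1)^m$, let $G(\tau)=-\frac12\sum_i\log(1-\tau_i^2)$. This function is $1$-strongly convex. For $\tau=\tanh(u/4)$, taken coordinatewise, $e^{G(\tau)}=\prod_i\cosh(u_i/4)$.

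\emph{Targets.} We use an alphabet of $n$ vectors. In case (i), they are $\beta e_1,\dots,\beta e_n\in\R^n$, and we set $\gamma=1$. In case (ii), they are the points of $[0,\beta]^2$ with $(1-\tau_1^2)(1-\tau_2^2)=1-\beta^2$ and $\tau_1\in\{\beta/n,2\beta/n,\dots,\beta\}$, and we set $\gamma=1/n$. Distinct letters are at least $\gamma\beta$ apart, and $\gamma^2\rho>200$.

A greedy choice gives at least $n^j/(2^jn^{j/2})=(n/4)^{j/2}$ words of length $j$ at pairwise Hamming distance at least $j/2$. Concatenate the letters of each word and pad with zeros to get a vector $\tau^*\in[0,1/2]^m$. All these vectors have the same value $G(\tau^*)=G_0$, and they satisfy $|\tau^*|\le\rho\sqrt{2L'}$. Their pairwise squared distances are at least $\gamma^2\rho^2L'/2>100\rho L'$. The preference $\theta=4\operatorname{artanh}\tau^*$ lies in $\Theta$, because $\|\theta\|_1\le5\|\tau^*\|_1\le10j\beta\le B$.

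\emph{Reward law.} Let $\xi,\xi'$ be uniform on $\{\pm1\}^m$, and let $\iota\in\{0,1\}$ have odds $\Pr(\iota=1)/\Pr(\iota=0)=e^{-G_0}/20$, all independent. Let $\mu$ be the law of
\[
y=\tfrac12\mathbf 1+\tfrac14(\xi+\iota\xi').
\]
The vector $y$ determines $\iota$, and it determines $\xi$ when $\iota=0$. Tilt by $u$, and write $\tau=\tanh(u/4)$. Then $\xi$ has independent coordinates with mean $\tau$ and remains independent of $\iota$. The odds of $\iota=1$ become $e^{G(\tau)-G_0}/20$.

\emph{Test.} For a target $\tau^*$, let $h=\nabla G(\tau^*)$, so that $|h|\le\frac43|\tau^*|$. Let
\[
A=\{\iota=0,\ \ip{h}{\xi-\tau^*}\ge-3|h|\}.
\]
Hoeffding's inequality gives $\mu_\theta(A)\ge\frac{20}{21}(1-e^{-9/2})>0.9$. A $(Q,3/4)$-cover must therefore contain some $u$ with $\mu_u(A)>1/(10Q)=e^{-L'}$. For this $u$, both events defining $A$ have probability above $e^{-L'}$. The odds formula and Hoeffding's inequality give
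\[
G(\tau)-G_0\le L'+3\le4L',\qquad \ip{h}{\tau^*-\tau}\le(3+\sqrt{2L'})|h|\le6\sqrt{L'}\,|\tau^*|.
\]
By strong convexity,
\[
|\tau-\tau^*|^2\le2\big(G(\tau)-G_0+\ip{h}{\tau^*-\tau}\big)\le(8+17\rho)L'\le25\rho L'.
\]
Two targets that share such a $u$ would have squared distance at most $100\rho L'$. So each target needs its own anchor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.} Apply Lemma~\ref{lem:anchors} with $J=L/2$, and Proposition~\ref{prop:alg} with $\kappa=1/100$ and $n=\lceil4\sqrt Q\rceil$. For large $Q$, the algorithm makes $2n\le Q$ queries and has error at most $0.04+5/\sqrt Q\le1/4$. An anchor, its value and its model take at most $2s$ bits in total. Both upper bounds follow.

\emph{Reduction to covers.} Let $\cN$ be the maximum of $\cN_\mu(Q,3/4)$ over finitely supported $\mu$. Rounding $\theta$ changes the density of $\mu_\theta$ by a factor of at most $e$, so $\cN\le(2mB+2)^m$. The assumption on $s$ lets us apply Theorem~\ref{thm:sum}(b) with $\epsilon=1/4$, which gives $S^*/s\ge(\cN-1)/2$. Also, $\cN$ is nondecreasing in $m$, since we can add rewards that are identically zero.

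\emph{Lower bound in \eqref{eq:few}.} We claim that
\begin{equation}\label{eq:A}
\cN\ge(cB/(m+L))^{m/2}.
\end{equation}
This is trivial if $B<8m$. Otherwise apply Lemma~\ref{lem:grid} with $b=4m+\lceil\log_2(10Q)\rceil+16$ and the largest admissible $g$, so that $mg^2\ge B/8$. Let $\mu$ give $v/g$ a mass proportional to $2^{-|v|^2}$. Under $\mu_u$, the vector $v$ lies in the open ball of radius $4\sqrt b$ about $z_u$, except with probability $2^{-b}\le1/(10Q)$.

If every anchor $u$ has $|z_u-v|\ge8\sqrt b$, then the ball of radius $4\sqrt b$ about $v$ shows that $\theta(v)$ is not covered. Counting integer points gives $\cN\ge g^m/(Cb/m)^{m/2}$, which proves \eqref{eq:A}. The case $m=1$ and $L\le cB$ give $\cN\ge9$. Hence $S^*/s\ge\max\{\cN/4,\sqrt{\cN}\}$, and \eqref{eq:few} follows.

\emph{Lower bound in \eqref{eq:many}.} Let $m\ge L$. We have $L\le L'\le2L$ and $k\le2B^2/L$. Fix a large constant $C_0$. Since $L\le cB$, we may assume $k\ge C_0L$.

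If $m\ge C_0L$, apply Lemma~\ref{lem:phase}(i) with $j=\lfloor\min\{10^{-8}k,m/16\}\rfloor$ and $n=\lfloor m/j\rfloor\ge16$. Its hypothesis holds because $\rho^2=\min\{j/(4L'),B^2/(100jL')\}>200^2$. We obtain $\log\cN\ge\frac j4\log n$. For $m\ge k$, this is at least $ck\log(2em/k)\ge c\log\binom{m+k}{m}$, as required.

Now let $L\le m\le k$. We have $\log\cN\ge cm$. This follows from the preceding bound if $m\ge C_0L$, and from \eqref{eq:A} and $L\le cB$ otherwise. Next apply Lemma~\ref{lem:phase}(ii) with $j=\lfloor m/2\rfloor$ and the largest integer $n$ with $200n^2<\rho$. This gives
\[
\log\cN\ge cm\log\min\{m/L,\,k/m\}-Cm,
\]
a bound that is trivial when $n<4$. From \eqref{eq:A} we also have $\log\cN\ge\frac m2\log\max\{1,B/m\}-Cm$. Since
\[
k/m\le2\max\{1,B/m\}^2\,\min\{m/L,\,k/m\},
\]
these two bounds give $\log\cN\ge cm\log(k/m)-Cm$. A suitable convex combination with $\log\cN\ge cm$ yields $\log\cN\ge cm\log(2ek/m)\ge c\log\binom{m+k}{m}$.
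\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We embed a search problem in the rewards, so that each question corresponds to one preference. A public product distribution fills the space between these preferences. It ensures that no preference in $\Theta$ needs the answers to more than one question.

Let $b,g$ be as in Lemma~\ref{lem:grid}, and let $\ell+s+3b\le mg^2/4$. For each \emph{question} $\varphi\in\{0,1\}^\ell$, suppose that we are given:
\begin{itemize}
\item a point $v_\varphi\in\{g/2,\dots,g\}^m$, with distinct questions at distance at least $8\sqrt b$;
\item a possibly empty set of \emph{answers} $W_\varphi\subseteq\{0,1\}^s$;
\item integers $b_{\varphi,a}\ge b$, for $a\in W_\varphi$, with $\sum_{a\in W_\varphi}2^{b_{\varphi,a}}\le2^{2b}$.
\end{itemize}
Let $d=\ell+s+2mg^2\le2B$ and $\pre=N(0,I_d)$. Read the signs of $x$ as uniform bits, split into four fields of lengths $\ell$, $s$, $mg^2$ and $mg^2$.

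For $a\in W_\varphi$, let $H_{\varphi,a}$ be the event that the first two fields are $(\varphi,a)$ and that the third begins with $|v_\varphi|^2-\ell-s-b_{\varphi,a}$ ones. This number lies between $0$ and $mg^2$. The events are disjoint, and $\pre(H_{\varphi,a})=2^{b_{\varphi,a}-|v_\varphi|^2}$.

Split the fourth field into $m$ blocks of $g^2$ bits. Let $n_i$ be the number of leading ones in block $i$, and let $r^{\mathrm{pub}}_i=\lfloor\sqrt{n_i}\rfloor/g$. Define $r=v_\varphi/g$ on $H_{\varphi,a}$, and $r=r^{\mathrm{pub}}$ outside these events.

\begin{lemma}\label{lem:embed}
(i) For each $\theta$ there is a question $\varphi$, not depending on the answer sets, such that $p_\theta$ is within $2^{2-b}$ of the law proportional to $\psi\,\pre$, where
\[
\psi=e^{\ip{\theta}{r^{\mathrm{pub}}}}+e^{\ip{\theta}{v_\varphi}/g}\sum_{a\in W_\varphi}\mathbf 1_{H_{\varphi,a}}.
\]
The backward drift of this law has a closed form of size $\mathrm{poly}(d,|W_\varphi|)$.

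(ii) If $W_\varphi\ne\emptyset$, then a sample of $p_{\theta(v_\varphi)}$ begins with $(\varphi,a)$ for some $a\in W_\varphi$, except with probability at most $2^{1-b/2}$.
\end{lemma}

\begin{proof}
Write $E^*=E^*_\theta$, and call $\int_Ae^{\ip{\theta}{r}}\,\mathrm d\pre$ the weight of an event $A$. Let $H$ be the union of all $H_{\varphi,a}$. It is independent of $r^{\mathrm{pub}}$, and $\pre(H)\le2^{\ell+2b-mg^2/4}\le2^{-b}$.

The probability that $g\,r^{\mathrm{pub}}_i=j$ lies between $2^{-j^2-1}$ and $2^{-j^2}$. By Lemma~\ref{lem:grid}, $Z^{\mathrm{pub}}=\E_{\pre}e^{\ip{\theta}{r^{\mathrm{pub}}}}$ lies between $2^{E^*-m}$ and $2^{E^*+2m}$. The total weight $Z$ is at least $Z^{\mathrm{pub}}/2$.

The event $H_{\varphi,a}$ has weight $2^{b_{\varphi,a}+E_\theta(v_\varphi)}$. At most one question has $|v_\varphi-z_\theta|<4\sqrt b$. Select it, or select any question if there is none. By Lemma~\ref{lem:grid}, the events of all other questions have total weight at most $2^{E^*+3m-2b}\le2^{1-b}Z$.

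(i) The function $\psi$ differs from $e^{\ip{\theta}{r}}$ by dropping these other events and adding the public term on $H$. The $L^1(\pre)$ distance between the two is at most $2^{1-b}Z+2^{-b}Z^{\mathrm{pub}}\le2^{2-b}Z$. This gives the total variation bound.

By Bayes' rule, as in Proposition~1 of Cheng et al.\ (2025), the drift is $f^{\mathrm{pre}}-\sigma(t)^2\nabla\log\E[\psi(x_0)\mid x_t]$. Given $x_t$, the coordinates of $x_0$ are independent Gaussians. Their signs are therefore independent, with probabilities given by the Gaussian distribution function. Each $\mathbf 1_{H_{\varphi,a}}$ is a product of indicators of distinct bits. The public term is a product over disjoint blocks, and each factor is a linear combination of $g+1$ such products. This gives a formula of the stated size.

(ii) For $\theta=\theta(v_\varphi)$, the selected question is $\varphi$, and its events have weight at least $2^{E^*+b}$. Everything else has weight at most $2^{E^*+2m}+2^{E^*+3m-2b}$. The ratio is at most $2^{1-b/2}$, since $b\ge4m$.
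\end{proof}

Say that a sampler $\hat p$ \emph{fails} on $\varphi$ if its output begins with $(\varphi,a)$ for some $a\in W_\varphi$ with probability less than $1/2$. Suppose that $p_\theta$ gives this event probability at least $1-2^{2-b/2}$. Applying data processing to the event, and using $b\ge16$, a sampler that fails has
\begin{equation}\label{eq:fail}
\TV(\hat p,p_\theta)>\tfrac14,\qquad \KL(\hat p\,\|\,p_\theta)\ge\tfrac12\log2^{b/2-2}-\log2\ge cb.
\end{equation}
Its loss is then at least $cb/B$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $b=4m+\lceil\log_2(1/\zeta)\rceil+16$, the largest admissible $g$, and $s=\lfloor mg^2/8\rfloor$. A greedy packing of $\{g/2,\dots,g\}^m$, reduced to a power of two, supplies $2^\ell\ge(cB/b)^{m/2}$ points $v_\varphi$. Since $B\ge CM$, we have $\ell\le m\log_2(g+1)\le s/4$ and $\ell+s+3b\le mg^2/4$.

The class consists of all choices of one answer $a_\varphi$ for each question, with $b_{\varphi,a_\varphi}=b$. Lemma~\ref{lem:embed}(i) proves (a), with $a_\varphi$ as the trained string.

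For (b), we may assume $Q\le2^{s/4}$. Suppose that every instance has an $S$-bit string that, at the preferences $\theta(v_\varphi)$, fails on no question. Play $N=2^\ell$ rounds. In each round, run the architecture at $\theta(v_\varphi)$ for the first unsolved question $\varphi$. The round is won, and ends, as soon as a query or the output begins with $(\varphi',a_{\varphi'})$ for some unsolved $\varphi'$. That question is then marked as solved.

With the correct string, each round is won with conditional probability at least $1/2$. Now fix a string and draw the answers uniformly. A reward query depends on the unknown answers only through whether its first two fields match. At most $N(Q+1)\le2^{s-1}$ pairs are tested in the whole game. So each round is won with conditional probability at most $(Q+1)2^{1-s}$. As in \eqref{eq:advice},
\[
S\ge2^\ell\big(s-2-\log_2(Q+1)\big)\ge2^\ell s/2.
\]
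For smaller $S$, there is therefore an instance on which every string fails on some question. Lemma~\ref{lem:embed}(ii) and \eqref{eq:fail} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

We use three known results.
\begin{itemize}
\item With an NP oracle, the satisfying assignments of a satisfiable circuit can be sampled in randomized polynomial time, within any constant total variation distance of uniform (Jerrum et al., 1986).
\item Bounded-error randomized circuits of polynomial size decide only languages in $\mathrm{P/poly}$ (Adleman, 1978).
\item Let $j\ge4$ be even, and let $X$ be a sum of $j$-wise independent variables in $[0,1]$. Then $\Pr(|X-\E X|\ge A)\le8\big((j\,\E X+j^2)/A^2\big)^{j/2}$ for every $A>0$ (Bellare and Rompel, 1994).
\end{itemize}

\begin{proof}
\emph{(b) implies (a).} Let $x(\xi)$ be the output of the base sampler on seed $\xi$. A polynomial-size circuit computes an integer $T(\xi,\theta)$ within $1$ of $100\,e^{\ip{\theta}{r(x(\xi))}}$, and this integer has $O(B)$ bits. If $(\xi,i)$ is uniform among the pairs with $1\le i\le T(\xi,\theta)$, then $x(\xi)$ is within $0.02$ of $p_\theta$. Sample such a pair almost uniformly with an NP oracle, and replace the oracle by polynomial-size circuits.

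\emph{If (b) fails, then (a) fails.} We apply Lemma~\ref{lem:embed} for large $n$, with
\[
\ell=s=n,\qquad m=n^2,\qquad b=4m,\qquad g=64,\qquad B=2mg^2.
\]
Read $\varphi\in\{0,1\}^n$ as a Boolean formula. Let $W_\varphi\subseteq\{0,1\}^n$ be its set of satisfying assignments, with unused variables ignored. By the Gilbert--Varshamov bound, there is a binary linear code of dimension $n$, length $m$ and distance at least $m/4$. Let $v_\varphi\in\{32,64\}^m$ be the codeword of $\varphi$. Distinct codewords have squared distance at least $32^2m/4=64b$, as required.

A formula may have very many solutions, so we choose weights that concentrate on a few of them. This is a variant of isolation (Valiant and Vazirani, 1986) that works for all formulas at once. Let $j=2n+4$, and let $h:\{0,1\}^n\to\{0,1\}^n$ be a random polynomial of degree below $j$ over $\mathbb F_{2^n}$. Its values are uniform and $j$-wise independent. Let the \emph{level} of $a$ be the number of leading zeros of $h(a)$.

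Suppose that $|W_\varphi|>16j$. Choose an integer $i\le n$ with $8j<2^{-i}|W_\varphi|\le16j$, and let $X$ count the answers of level at least $i$. Then
\[
\Pr(|X-\E X|\ge\E X)\le8\,(1/8+1/64)^{j/2}<2^{-n}.
\]
By a union bound, one choice of $h$ gives $0<X<32j$ for all these formulas. Fix this $h$. Every nonempty $W_\varphi$ then has at most $32j$ answers of highest level.

Set $b_{\varphi,a}=b+3n\cdot\mathrm{level}(a)$. Then $\sum_a2^{b_{\varphi,a}}\le2^{b+3n^2+n}\le2^{2b}$, so the construction applies. Computing the reward requires only evaluating the formula, the code and $h$, and counting leading ones. The sequence is therefore explicit.

The answers below the highest level carry at most a $2^n2^{-3n}$ fraction of the weight of their question. Drop them from $\psi$ in Lemma~\ref{lem:embed}(i). The resulting law is within $2^{2-b}+2^{-2n}$ of $p_\theta$, and its drift has polynomial size. On the sign bits, it is a mixture of $O(n)$ uniform laws on subcubes and one law with independent blocks. In that last law, each block of the fourth field is a mixture of $g^2+1$ subcubes, and the other bits are uniform. Rounding all mixture probabilities to $\mathrm{poly}(n)$ bits gives a polynomial-size sampling circuit with total error at most $2^{-n}$. So the sequence is individually realizable.

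Finally, round each $\theta(v_\varphi)$ down to $n$ binary places. For large $n$, this changes the density of the target by a factor of at most two, so \eqref{eq:fail} still applies. Suppose that some polynomial-size steerable model fails on no satisfiable formula, for all large $n$. Running it at the rounded $\theta(v_\varphi)$ and checking the second field decides satisfiability with one-sided error at most $1/2$. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, contrary to our assumption.

Hence every polynomial-size steerable model fails on a satisfiable formula for infinitely many $n$. By \eqref{eq:fail}, its total variation error at that preference exceeds $1/4$, and its loss is at least $cb/B$, which is a positive constant.
\end{proof}

\end{document}
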